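\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bmu}{\bar\mu}

\begin{document}

\title{Trading Arrival Rate for Channel Quality in AoI Minimization over Resource-Constrained Erasure Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when one status update link has a better optimal tradeoff between age of information (AoI) and transmission cost than another. Each link has Bernoulli arrivals, a preemptive unit buffer, independent erasures and instantaneous feedback. We give necessary and sufficient conditions on the link parameters for the average AoI, and for the classes of concave, convex and all nondecreasing age penalties of subexponential growth. For each class, a link is at least as good at every transmission budget if and only if its channel is at least as reliable and it is at least as good without a budget. At equal throughput, exchanging the arrival rate with the success probability leaves the optimal tradeoff unchanged for every concave penalty. The link with the slower source can moreover reproduce the law of the AoI process of any policy on the other link, and it can outperform that link by an unbounded factor in age violation probability.
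\end{abstract}

\section{Introduction}
Age of information (AoI) measures how old the newest update at a receiver is. Updates become stale for two reasons: the source produces them infrequently, and the channel loses them. When transmissions are free, these two effects are well understood. The preemptive last-generated-first-serve (pLGFS) policy is optimal for memoryless service \cite{Bedewy}. Yates \cite{Yates} showed that the stationary AoI in a line of memoryless preemptive servers is a sum of independent terms, one for each stage. Hence the source and the channel play symmetric roles. Orderings of such sums are classical \cite{Bon,Mao}.

Less is known when transmissions are limited. For a generate-at-will source and an erasure channel, the optimal tradeoff between AoI and transmission cost was found in \cite{Ceran}, and a separate sampling constraint was added in \cite{Banerjee}. Index policies for random arrivals and unreliable channels were studied in \cite{Tang} with a buffer and in \cite{Nino} without one. For the buffered link, Sun \emph{et al.} \cite{Sun} described an optimal policy for the average AoI by a monotone sequence of thresholds, for which they obtained bounds. Ji and Xu \cite{JiXu} proposed a single threshold policy for this link and derived its AoI distribution in closed form. All these works fix the link and optimize the policy.

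The formulas of \cite{JiXu} have a symmetry that is not remarked on there. Write $\lambda$ for the arrival rate and $\mu$ for the success probability. For threshold $\delta$, the normalizing constant in \cite[Lemma~1]{JiXu} can be rewritten as
\[
\beta=\delta-1+\frac1\lambda+\frac1\mu-\frac{1-(1-\lambda)^\delta(1-\mu)^\delta}{1-(1-\lambda)(1-\mu)} .
\]
The AoI distribution and the throughput $1/\beta$ are both unchanged when $\lambda$ and $\mu$ are exchanged. This is unexpected, because the transmitter sees an arrival before it acts, but learns the channel state only by transmitting. It raises the question of whether the symmetry survives optimal scheduling and, more generally, of how much channel quality makes up for a slower source.

In this paper, we answer this question for the model of \cite{JiXu}. We order links by their entire optimal tradeoff curves, in the spirit of the comparison of experiments \cite{Blackwell} and of channels \cite{Shannon}. We characterize the order for four classes of penalties, both at equal transmission cost and at equal throughput (Table~\ref{T:main}). At equal cost, the order is decided by the two ends of the curves. This follows from two convolution inequalities that hold at every budget. At equal throughput, the symmetry above holds for the optimal tradeoff of every concave penalty, in analogy with the interchangeability of uncontrolled tandem queues \cite{Weber}. For age violation probabilities it fails, in favor of the better channel. We also determine exactly when one link can emulate all the policies of another. To our knowledge, such comparisons were previously available only without a budget, or through the closed forms for special links.

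\section{System Model}
A \emph{link} is a pair $L=(\lambda,\mu)\in(0,1]^2$, and we write $\bar u=1-u$. At the start of each slot $i=1,2,\dots$, a packet arrives with probability $\lambda$ and replaces any packet in the unit buffer. If the buffer is not empty, the transmitter may send its packet ($a_i=1$). Otherwise it is silent ($a_i=0$). The channel is good with probability $\mu$, so the erasure probability is $\bmu$. All arrivals and channel states are independent. A packet sent over a good channel is delivered in the same slot and leaves the buffer, and the transmitter learns the outcome at once. A \emph{policy} is any causal, possibly randomized, rule for choosing $a_i$.

\subsection{Data Freshness}
Let $U(i)$ be the arrival slot of the newest packet delivered by the end of slot $i$. The receiver AoI is $\Delta(i)=i-U(i)+1$. We start with $\Delta(0)=1$ and an empty buffer. A delivery is \emph{fresh} if the packet arrived in the same slot, and \emph{stale} otherwise.

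A \emph{penalty} is a nondecreasing $f:\{1,2,\dots\}\to[0,\infty)$ with $(1+f(x+1))/(1+f(x))\to1$. This covers the concave, polynomial and bounded cases. For each $\theta>1$ there is then a constant $C$ such that
\begin{equation}
1+f(x+j)\le C\theta^j(1+f(x))\quad\text{for all }x\ge1,\ j\ge0. \label{eq:growth}
\end{equation}
The average penalty of a policy $\pi$ is
\[
\bar f(\pi)=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\E f(\Delta(i)).
\]

\subsection{Long-term Average Transmission Cost}
The cost of $\pi$ is $\eta(\pi)=\limsup_T\frac1T\sum_{i\le T}\E a_i$. Its throughput, the number of deliveries per slot, is $\nu(\pi)=\mu\eta(\pi)$. The optimal tradeoff is
\[
A_f(L;\eta)=\inf\{\bar f(\pi):\eta(\pi)\le\eta\},\qquad\eta>0 .
\]
We omit the subscript when $f(x)=x$.

The following \emph{waiting policy} shows that $A_f$ is finite. After each delivery, and at the start, it is silent for $n$ slots. It then sends each new packet once, in its arrival slot, until one is delivered. Put $\kappa=\lambda\mu$. The throughput is $\nu_n=1/(n+1/\kappa)$, and the long-term fraction of slots with AoI above $x$ is
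\begin{equation}
\begin{cases}1-x\nu_n,&0\le x\le n,\\ \bar\kappa^{\,x-n}\nu_n/\kappa,&x\ge n.\end{cases}\label{eq:wait}
\end{equation}

\section{Problem Formulation and Analysis}
\subsection{Comparison of Two Links}
\begin{definition}
Let $\mathcal F$ be a class of penalties. The link $L'=(\lambda',\mu')$ \emph{dominates} $L=(\lambda,\mu)$ for $\mathcal F$ \emph{at equal cost} if $A_f(L';\eta)\le A_f(L;\eta)$ for all $f\in\mathcal F$ and $\eta>0$. It dominates $L$ \emph{at equal throughput} if $A_f(L';\nu/\mu')\le A_f(L;\nu/\mu)$ for all $f\in\mathcal F$ and $\nu>0$.
\end{definition}
The second notion removes the advantage that a better channel has merely by wasting fewer transmissions. We will show that dominance is characterized as in Table~\ref{T:main}, in terms of the conditions
\begin{align*}
&\text{(C)}\quad\mu'\ge\mu,\\
&\text{(P)}\quad\lambda'\mu'\ge\lambda\mu,\\
&\text{(M)}\quad\min\{\lambda',\mu'\}\ge\min\{\lambda,\mu\},\\
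&\text{(H)}\quad1/\lambda'+1/\mu'\le1/\lambda+1/\mu .
\end{align*}

\begin{table}[t]
\centering
\caption{Necessary and sufficient conditions for $L'$ to dominate $L$}
\label{T:main}
\begin{tabular}{l|c|c}
Class $\mathcal F$&Equal cost&Equal throughput\\\hline
Linear, $f(x)=x$&(C), (H)&(P), (H)\\
Concave penalties&(C), (P), (H)&(P), (H)\\
Convex penalties&(C), (M), (H)&(C), (P), (M)\\
All penalties&(C), (P), (M)&(C), (P), (M)
\end{tabular}
\end{table}

These conditions enter through a standard single crossing argument. We call a function \emph{subexponential} if it is $O(\theta^x)$ for every $\theta>1$, where $x$ is its first argument.

\begin{lemma}\label{L:geo}
Let $t_n=t_0r^n$ and $t'_n=t'_0r'^n$, with $t_0,t'_0\ge0$ and $r,r'\in[0,1)$. Let $h_n\ge0$ be subexponential. Then $\sum_nt_nh_n\le\sum_nt'_nh_n$ in each of these cases:
\begin{itemize}
\item[(a)] $t_0\le t'_0$ and $r\le r'$;
\item[(b)] $t_0\le t'_0$, $\sum t_n\le\sum t'_n$, and $h$ is nonincreasing;
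\item[(c)] $r\le r'$, $\sum t_n\le\sum t'_n$, and $h$ is nondecreasing.
\end{itemize}
\end{lemma}
\begin{proof}
Case (a) holds term by term. In the other cases, either $t'_n\ge t_n$ for all $n$, or $t'_n-t_n$ changes sign once, at some $n_0$. The change is downward in (b) and upward in (c). Hence $(t'_n-t_n)(h_n-h_{n_0})\ge0$ for all $n$. Summing gives the claim.
\end{proof}

\subsection{CMDP Modeling}
The tradeoff is a constrained Markov decision process (CMDP). We relax the constraint with a price $c\ge0$ per delivery, and put $J_f(L;c)=\inf_\pi\{\bar f(\pi)+c\nu(\pi)\}$. For $\alpha\in(0,1)$, let $W(x)$ be the minimum of
\[
\E\sum_{i\ge0}\alpha^i\big(f(\Delta(i))+c\,\mathbf 1\{\text{delivery in slot }i\}\big)
\]
when $\Delta(0)=x$, the buffer is empty, and slot $0$ has no delivery.

We use the standard theory of discounted problems with unbounded costs \cite[Sec.~6.10]{Puterman}. Since the AoI grows by at most one per slot, the Bellman operator is a monotone contraction in the supremum norm with weight $\theta^x$, $1<\theta<1/\alpha$. Thus an optimal policy exists. Moreover, subexponential subsolutions of the Bellman equations lie below the value function, and subexponential supersolutions lie above it.

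\begin{lemma}\label{L:lag}
As $\alpha\uparrow1$, $(1-\alpha)W(1)\to J_f(L;c)$. For $\eta>0$,
\begin{equation}
A_f(L;\eta)=\sup_{c\ge0}\{J_f(L;c)-c\mu\eta\}.\label{eq:dual}
\end{equation}
\end{lemma}
\begin{proof}
The upper limit of the Abel means of a nonnegative sequence is at most that of its Ces\`aro means. Hence $\limsup(1-\alpha)W(1)\le J_f(L;c)<\infty$.

Conversely, follow a discount optimal policy through an independent random slot $K$ with $\Pr(K\ge i)=\alpha^i$. Then send each new packet once, in its arrival slot, until one is delivered. This restores the initial state, and we repeat. The first phase has mean length $1/(1-\alpha)$ and mean cost $W(1)$. By \eqref{eq:growth}, the second has mean cost at most
\[
c+\sum_{j\ge1}\bar\kappa^j\E f(\Delta(K)+j)\le c+C'\big(1+\E f(\Delta(K))\big).
\]
This is bounded as $\alpha\uparrow1$, because $\E f(\Delta(K))\le(1-\alpha)W(1)$. By the renewal reward theorem, both averages of this policy are limits, and $J_f(L;c)\le(1-\alpha)(W(1)+O(1))$.

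The function $A_f(L;\cdot)$ is finite and nonincreasing. It is convex, since two policies can be mixed at the start. In \eqref{eq:dual}, ``$\ge$'' is immediate, and equality holds when $-c\mu$ is a subgradient at $\eta$.
\end{proof}

Next, consider a slot in which the buffer is occupied. Suppose the AoI at the end of this slot will be $y$ if the packet is delivered and $x$ if it is not, where $1\le y<x$. Let $N(x,y)$ be the optimal cost from this slot on, and $V(x,y)$ the optimal cost given that this slot has no delivery. The Bellman equations are
\begin{align*}
W(x)&=f(x)+\alpha[\bl W(x+1)+\lambda N(x+1,1)],\\
V(x,y)&=f(x)+\alpha[\bl N(x+1,y+1)+\lambda N(x+1,1)],\\
N(x,y)&=\min\{V(x,y),\ \bmu V(x,y)+\mu(c+W(y))\}.
\end{align*}
Define the value of holding the packet and the net gain from delivering it by
\begin{align*}
D(x,y)&=W(x)-N(x,y),\\ \Gamma(x,y)&=W(x)-W(y)-c .
\end{align*}
For fixed $(x,y)$ we abbreviate $D_j=D(x+j,y+j)$ and $\Gamma_j=\Gamma(x+j,y+j)$. We also put $s=\alpha\bl\bmu$.

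\begin{lemma}\label{L:bell}
For all $1\le y<x$,
\begin{equation}
D_0=\max\{\alpha\bl D_1,\ \mu\Gamma_0+sD_1\},\label{eq:B1}
\end{equation}
and for all $x\ge1$,
\begin{equation}
W(x)=f(x)+\alpha W(x+1)-\alpha\lambda D(x+1,1).\label{eq:B2}
\end{equation}
Moreover $D\ge0$, and
\begin{equation}
\mu\sum_{j\ge0}s^j\Gamma_j\le D_0\le\mu\sum_{j\ge0}s^j(\Gamma_j+c).\label{eq:sand}
\end{equation}
Let $(\tilde W,\tilde D)$ be subexponential, with $\tilde\Gamma$ formed from $\tilde W$. If this pair satisfies \eqref{eq:B1} with ``$\ge$'' and \eqref{eq:B2} with ``$\le$'', then $\tilde W\le W$. If both inequalities are reversed, then $\tilde W\ge W$.
\end{lemma}
\begin{proof}
Substitution gives \eqref{eq:B2}, then $V(x,y)=W(x)-\alpha\bl D_1$, and then \eqref{eq:B1}. The same substitution shows that $(\tilde W,\tilde W-\tilde D)$ is a subsolution or a supersolution for $(W,N)$, respectively. Iterating the two branches of \eqref{eq:B1} gives $D\ge0$ and the left side of \eqref{eq:sand}.

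For the right side, note that $W(y)\le V(x,y)$. Indeed, a transmitter whose packet is already delivered can imitate one that still holds it, by simulating the attempts to send that packet. Its AoI and its number of deliveries are then no larger. Hence $\alpha\bl D_1\le\Gamma_0+c$. Both branches of \eqref{eq:B1} are therefore at most $\mu(\Gamma_0+c)+sD_1$, and we iterate.
\end{proof}

\subsection{Bounds on the AoI}
Without a budget, pLGFS, which always transmits, minimizes the AoI on every sample path. Let $G_u$ denote a geometric variable with $\Pr(G_u=n)=u\bar u^n$, $n\ge0$. Looking back to the last good slot, and from there to the last arrival, gives the known formula
\begin{equation}
A_f(L;1)=\E f(X_L),\qquad X_L=1+G_\lambda+G_\mu,\label{eq:free}
\end{equation}
with independent terms. Here $\E X_L=1/\lambda+1/\mu-1$ and $\Pr(X_L=1)=\lambda\mu$. Also, the $n$th root of $\E[X_L-n]_+$ tends to $1-\min\{\lambda,\mu\}$. Consequently,
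\begin{equation}
\parbox{0.82\columnwidth}{if $A_f(L';1)\le A_f(L;1)$ for all $f\in\mathcal F$, then (H) holds. If $\mathcal F$ contains the concave penalty $\min\{x,2\}$, then (P) holds. If it contains the convex penalties $[x-n]_+$, then (M) holds.}\label{eq:nec}
\end{equation}
Here $\mathcal F$ is any of the four classes of Table~\ref{T:main}.

With a budget, we use the following bounds. Fix a policy. Choose a sequence of horizons along which the time average of $\Pr(\Delta(i)>x)$ converges for every $x$, say to $\Phi(x)$, and the rate of stale deliveries converges, say to $\sigma$. By Fatou's lemma, the average AoI is at least $\sum_{x\ge0}\Phi(x)$.

\begin{lemma}\label{L:tail}
If the throughput is at most $\nu$, then $\Phi(0)=1$ and
\begin{align}
\Phi(x)&\ge1-x\nu+\sigma,&&x\ge1,\label{eq:t1}\\
\Phi(x+1)&\ge\bmu\,\Phi(x),&&x\ge0,\label{eq:t2}\\
\Phi(x+1)&\ge\bar\kappa\,\Phi(x)-\sigma,&&x\ge0.\label{eq:t3}
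\end{align}
\end{lemma}
\begin{proof}
From one delivery up to the next, at most $x$ slots have AoI at most $x$. If the first delivery is stale, at most $x-1$ do. This gives \eqref{eq:t1}. If $\Delta(i-1)>x$, then $\Delta(i)>x+1$ unless slot $i$ has a delivery. Given the past, a delivery has probability at most $\mu$, and a fresh one at most $\kappa$. This gives \eqref{eq:t2} and \eqref{eq:t3}.
\end{proof}

By \eqref{eq:t1}, the average AoI is at least $\sum_x[1-x\nu]_+\ge1/(2\nu)$, as in \cite{JiXu}. Together with \eqref{eq:wait}, this yields
\begin{equation}
A(L;\eta)=\frac1{2\mu\eta}+O(1),\qquad\eta\downarrow0.\label{eq:small}
\end{equation}

\section{Comparison at Equal Transmission Cost}
In this section, we bound the loss from a slower source and the gain from a better channel, and then weigh one against the other.

\subsection{Effect of the Arrival Rate and the Channel Quality}
First, suppose $\lambda'\ge\lambda$ and $\mu'\ge\mu$. A transmitter on $L'$ can simulate any policy on $L$. It keeps each arrival for the simulation with probability $\lambda/\lambda'$, and transmits when the simulated policy does. It reports each real success to the simulation with probability $\mu/\mu'$. If the simulated policy transmits when the real buffer is empty, the outcome is drawn privately. The real AoI and the real number of transmissions never exceed the simulated ones. Hence
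\begin{equation}
A_f(L';\eta)\le A_f(L;\eta)\quad\text{if }\lambda'\ge\lambda,\ \mu'\ge\mu.\label{eq:mono}
\end{equation}

For $0<u\le v\le1$, let $Z_{u,v}$ equal $0$ with probability $u/v$, and $1+G_u$ otherwise. Then
\begin{equation}
\Pr(Z_{u,v}>n)=\Big(1-\frac uv\Big)\bar u^n,\qquad\E Z_{u,v}=\frac1u-\frac1v.\label{eq:Z}
\end{equation}
Put $T_{u,v}f(x)=\E f(x+Z_{u,v})$. By \eqref{eq:growth} and dominated convergence, this is again a penalty.

The independent sum $G_v+Z_{u,v}$ has the law of $G_u$. So without a budget, lowering either parameter from $v$ to $u$ adds exactly $Z_{u,v}$ to the AoI. The next theorem shows that a budget breaks this identity in opposite directions for the two parameters.

\begin{theorem}\label{Th:conv}
For every penalty $f$ and every $\eta>0$,
\begin{align}
A_f(\lambda',\mu;\eta)&\le A_{T_{\lambda',\lambda}f}(\lambda,\mu;\eta)&&\text{if }\lambda'\le\lambda,\label{eq:src}\\
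A_{T_{\mu,\mu'}f}(\lambda,\mu';\eta)&\le A_f(\lambda,\mu;\eta)&&\text{if }\mu'\ge\mu.\label{eq:chn}
\end{align}
Both are equalities for $\eta=1$.
\end{theorem}
\begin{proof}
The equalities follow from \eqref{eq:free}.

\emph{Proof of \eqref{eq:src}.} Let $W,D,\Gamma$ belong to the slower link $(\lambda',\mu)$, with penalty $f$ and price $c$. Thus $s=\alpha\bl'\bmu$. Put
\[
\rho=\lambda'/\lambda,\qquad\Psi(x)=\sum_{j\ge0}(\alpha\bl')^jf(x+j).
\]
We will show that
\[
\tilde W=W-(1-\rho)\Psi,\qquad\tilde D=\rho D
\]
is a subsolution for the faster link with penalty $T_{\lambda',\lambda}f$.

Fix $y<x$. Put $I_j=\sum_{k\ge0}s^k\Gamma_{j+k}$ and $\varphi_j=f(x+j)-f(y+j)$. Apply the left side of \eqref{eq:sand} to the first term below, and the right side to the second:
\[
D(x+j+1,1)-D(y+j+1,1)\ge\mu I_{j+1}.
\]
Subtracting \eqref{eq:B2} at $y+j$ from \eqref{eq:B2} at $x+j$, and dropping the term $-(1-\alpha)c$, we get
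\[
\Gamma_j\le\varphi_j+\alpha\Gamma_{j+1}-\alpha\lambda'\mu I_{j+1}.
\]
Let $Q_j=\Gamma_j-\alpha\lambda'\bmu I_{j+1}$. Since $I_{j+1}=\Gamma_{j+1}+sI_{j+2}$,
\[
Q_j\le\varphi_j+\alpha\Gamma_{j+1}-\alpha\lambda'I_{j+1}=\varphi_j+\alpha\bl'Q_{j+1}.
\]
Iterating gives $Q_0\le R$, where $R=\Psi(x)-\Psi(y)$. Since $\mu I_1\le D_1$ by \eqref{eq:sand}, we obtain the key estimate
\begin{equation}
\mu(\Gamma_0-R)\le\alpha\lambda'\bmu D_1.\label{eq:key}
\end{equation}

We now check \eqref{eq:B1} for the faster link. For the first branch, $\alpha\bl\tilde D_1\le\rho\alpha\bl'D_1\le\tilde D_0$. For the second, note that $\tilde\Gamma_0=\rho\Gamma_0+(1-\rho)(\Gamma_0-R)$ and $(1-\rho)\lambda'+\rho\bl=\rho\bl'$. By \eqref{eq:key},
\begin{align*}
\mu\tilde\Gamma_0+\alpha\bl\bmu\tilde D_1&\le\rho\mu\Gamma_0+\alpha\bmu\big[(1-\rho)\lambda'+\rho\bl\big]D_1\\
&=\rho(\mu\Gamma_0+sD_1)\le\tilde D_0 .
\end{align*}
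To check \eqref{eq:B2}, use $\lambda\tilde D=\lambda'D$ and $\Psi(x)=f(x)+\alpha\bl'\Psi(x+1)$. They give
\begin{align*}
&\tilde W(x)-\alpha\tilde W(x+1)+\alpha\lambda\tilde D(x+1,1)\\
&\qquad=\rho f(x)+(1-\rho)\alpha\lambda'\Psi(x+1)\le T_{\lambda',\lambda}f(x).
\end{align*}
By Lemma~\ref{L:bell}, $W(1)-(1-\rho)\Psi(1)$ is at most the discounted value of the faster link with penalty $T_{\lambda',\lambda}f$. As $\alpha\uparrow1$, $\Psi(1)$ stays bounded. Lemma~\ref{L:lag} now gives \eqref{eq:src}.

\emph{Proof of \eqref{eq:chn}.} Take a discount optimal policy for $(\lambda,\mu)$ with penalty $f$ and price $c$. Simulate it on $(\lambda,\mu')$ as in \eqref{eq:mono}. Let $\Delta'\le\Delta$ be the real and the simulated AoI. Now put
\begin{gather*}
\rho=\mu/\mu',\qquad\Psi(x)=\sum_{j\ge0}\bmu^jf(x+j),\\
\Lambda_i=\Psi(\Delta(i))-\rho\Psi(\Delta'(i))\ge0 .
\end{gather*}
Condition on everything up to the decision in slot $i+1$. Write $x=\Delta(i)+1$ and $x'=\Delta'(i)+1$.

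If the simulated policy is silent, then $\Lambda_{i+1}=\Psi(x)-\rho\Psi(x')$. If it transmits, the simulated and real AoI move to a common value $y$ with probabilities $\mu$ and $\mu'$, respectively. (If the real buffer is empty, then $y=x'$.) Because $\rho\mu'=\mu$, the terms in $\Psi(y)$ cancel in the conditional mean of $\Lambda_{i+1}$. In both cases this mean is at least
\begin{align*}
&\Psi(x)-\rho\Psi(x')-\mu\big(\Psi(x)-\Psi(x')\big)\\
&\quad=\bmu\Psi(x)-\rho\bmu\Psi(x')+(1-\rho)\mu\Psi(x')\\
&\quad=\Lambda_i-f(\Delta(i))+T_{\mu,\mu'}f(\Delta'(i)).
\end{align*}
Take expectations, multiply by $\alpha^i$ and sum over $i\ge0$. The discounted real penalty $T_{\mu,\mu'}f$ exceeds the discounted simulated penalty $f$ by at most $(1-\alpha)\sum_{i\ge0}\alpha^i\E\Lambda_{i+1}$. This is bounded as $\alpha\uparrow1$, by Lemma~\ref{L:lag} and the estimate $\Lambda_i\le C'(1+f(\Delta(i)))$.

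The real link makes no more transmissions than the simulated one. The price $c\mu/\mu'$ per real delivery and the price $c$ per simulated delivery both amount to $c\mu$ per transmission. Hence
\[
J_{T_{\mu,\mu'}f}(\lambda,\mu';c\mu/\mu')\le J_f(\lambda,\mu;c),
\]
and \eqref{eq:dual} gives \eqref{eq:chn}.
\end{proof}

Taking $f(x)=x$ gives the following consequence.
\begin{corollary}
For each $\eta>0$, the extra average AoI caused by the budget, $A(\lambda,\mu;\eta)-(1/\lambda+1/\mu-1)$, is nondecreasing in $\lambda$ and nonincreasing in $\mu$.
\end{corollary}

\subsection{Reduction to the Two Extreme Budgets}
By \eqref{eq:small}, very small budgets compare the channels. The budget $\eta=1$ compares the variables $X_L$. It turns out that no intermediate budget adds a further condition.

\begin{theorem}\label{Th:cost}
For each class $\mathcal F$ in Table~\ref{T:main}, the following are equivalent:
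\begin{itemize}
\item[(i)] $L'$ dominates $L$ for $\mathcal F$ at equal cost;
\item[(ii)] $\mu'\ge\mu$, and $A_f(L';1)\le A_f(L;1)$ for all $f\in\mathcal F$;
\item[(iii)] the conditions in the equal cost column hold.
\end{itemize}
\end{theorem}
\begin{proof}
Each class contains $f(x)=x$, so (i) implies (ii) by \eqref{eq:small}. By \eqref{eq:nec}, (ii) implies (iii).

Assume (iii). By \eqref{eq:mono}, we may suppose $\lambda'<\lambda$. Let $t_n=\Pr(Z_{\lambda',\lambda}>n)$ and $t'_n=\Pr(Z_{\mu,\mu'}>n)$. By \eqref{eq:Z}, condition (P) says $t_0\le t'_0$, and (H) says $\sum t_n\le\sum t'_n$. Since $\lambda'<\lambda$, condition (M) forces $\lambda'\ge\mu$, that is, $\bl'\le\bmu$.

Fix $x$ and put $h_n=f(x+n+1)-f(x+n)$. Then
\[
T_{\mu,\mu'}f(x)-T_{\lambda',\lambda}f(x)=\sum_{n\ge0}(t'_n-t_n)h_n .
\]
This is nonnegative by (H) for the linear class. For the other three classes it is nonnegative by Lemma~\ref{L:geo}. Theorem~\ref{Th:conv} then gives
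\begin{align*}
A_f(\lambda',\mu';\eta)&\le A_{T_{\lambda',\lambda}f}(\lambda,\mu';\eta)\\
&\le A_{T_{\mu,\mu'}f}(\lambda,\mu';\eta)\le A_f(\lambda,\mu;\eta).\qedhere
\end{align*}
\end{proof}

\section{Comparison at Equal Throughput}
In this section, we return to the symmetry observed in the introduction.

\subsection{Exact Emulation}
The \emph{delivery record} lists, for each slot, the arrival slot of the packet delivered in it, or $\varnothing$ if there is none. It determines the AoI process and the throughput. We say that $L'$ \emph{emulates} $L$ if, for every policy on $L$, some policy on $L'$ gives the whole record the same law. The construction below matches probabilities slot by slot, as in the classical argument of Derman and Strauch \cite{Derman}, but across two different systems.

\begin{theorem}\label{Th:emul}
$L'$ emulates $L$ if and only if
\begin{equation}
\min\{\lambda,\mu\}\le\lambda'\le\lambda\quad\text{and}\quad\lambda'\mu'\ge\lambda\mu.\label{eq:emul}
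\end{equation}
In particular, $(\mu,\lambda)$ emulates $(\lambda,\mu)$ whenever $\lambda\ge\mu$.
\end{theorem}
\begin{proof}
Assume \eqref{eq:emul} and fix a policy on $L$. Let $P(w)$ be the probability that slots $1,\dots,i-1$ have record $w$. For $g\le i$, let $B(w,g)$ be the probability that, in addition, the packet of slot $g$ is in the buffer when $a_i$ is chosen. Let $K(w,g)$ be the probability that, further, this packet is delivered in slot $i$. Then $0\le K\le\mu B$. Writing extensions of $w$ by concatenation, we have
\begin{align*}
P(wg)&=K(w,g),\quad P(w\varnothing)=P(w)-\textstyle\sum_gK(w,g),\\
B(w,i)&=\lambda P(w),\quad B(w\varnothing,g)=\bl\,\big(B(w,g)-K(w,g)\big),
\end{align*}
and $B(wg',g)=0$ for $g,g'\le i$.

Define $B'$ by the same recursions, with $\lambda'$ in place of $\lambda$ and with the same $P$ and $K$. Put $\mu''=\lambda\mu/\lambda'\le\mu'$. We claim that $\mu''B'\ge\mu B$. Equality holds for a new packet and after a delivery. For the remaining induction step, it suffices to show
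\[
\bl'(\mu B-\mu''K)\ge\bl\mu(B-K)\quad\text{for }0\le K\le\mu B.
\]
Both sides are linear in $K$. At $K=0$ the inequality follows from $\bl'\ge\bl$. At $K=\mu B$ it follows from
\[
\bl'(1-\mu'')-\bl\bmu=\frac{(\lambda-\lambda')(\lambda'-\mu)}{\lambda'}\ge0 .
\]
This proves the claim, so $K\le\mu'B'$.

On $L'$, when the record is $w$ and packet $g$ is in the buffer, transmit with probability $K(w,g)/(\mu'B'(w,g))$, where $0/0=0$. By induction on the slot, the three arrays of this policy are $P$, $B'$ and $K$. Hence the records have the same law.

Conversely, suppose $L'$ emulates $L$. On $L$, one can deliver the packet of slot $1$ in slot $1+j$ with probability $\lambda\mu\bl^j$. On $L'$, this probability is at most $\lambda'\mu'\bl'^j$. Taking $j=0$ and $j\to\infty$ gives (P) and $\lambda'\le\lambda$. Emulating pLGFS gives (M) by \eqref{eq:nec}, so $\lambda'\ge\min\{\lambda,\mu\}$.
\end{proof}

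\subsection{The Loss from a Worse Channel}
Next, we show that no source, however fast, fully makes up for a worse channel, even if that channel is given enough transmissions to match the throughput.

\begin{lemma}\label{L:sep}
Let $\mu'<\mu$, with $\lambda$ and $\lambda'$ arbitrary. Then
\[
\inf_{n,\nu}\frac{A_{f_n}(L;\nu/\mu)}{A_{f_n}(L';\nu/\mu')}=0,
\]
both for $f_n(x)=\mathbf 1\{x>n\}$ and for $f_n(x)=[x-n]_+$.
\end{lemma}
\begin{proof}
Put $b=\lceil1/\lambda\rceil$. For integers $m>b+1$ and $k\ge0$, put $n=m+k$ and $\nu=1/(m-b)$. On $L'$, inequalities \eqref{eq:t1} and \eqref{eq:t2} show that both penalties have average at least
\begin{equation}
\Phi(n)\ge\bmu'^{\,k+b+1}\Phi(m-b-1)\ge\nu\,\bmu'^{\,k+b+1}.\label{eq:low}
\end{equation}

On $L$, transmit in slot $i$ if and only if the buffer is occupied and $\Delta(i-1)\ge m$. After the packet of slot $g$ is delivered, the next delivery occurs no earlier than slot $g+m$. The next delivered packet is therefore older than slot $g+m-j$ only if slots $g+m-j,\dots,g+m$ lie after the present delivery and have no arrival. Given the past, this has probability at most $\bl^{j+1}$. So the gaps between the arrival slots of delivered packets stochastically dominate independent copies of $\max\{1,m-G_\lambda\}$. By the renewal theorem, the throughput is at most $\nu$.

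Suppose $\Delta(i)>n$. One possibility is that the $m$ slots $i-n+1,\dots,i-k$ had no arrival. Otherwise the buffer was occupied in all of the slots $i-k,\dots,i$, the policy transmitted in each of them, and all these attempts failed. Hence the average of $\Pr(\Delta(i)>n)$ is at most $\bl^m+(\nu/\mu)\bmu^{k+1}$.

For $x\ge m$, we also have $\Pr(\Delta(i)>x+1)\le\bar\kappa\Pr(\Delta(i-1)>x)$, since the policy sends every new packet at such ages. So the average of $[\Delta(i)-n]_+$ is at most $1/\kappa$ times the preceding bound. With \eqref{eq:low}, both ratios are at most
\[
\frac{(m-b)\bl^m+\bmu^{k+1}/\mu}{\kappa\,\bmu'^{\,k+b+1}} .
\]
Let $m\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Interchanging the Source and the Channel}
We can now complete Table~\ref{T:main}.

\begin{theorem}\label{Th:thr}
At equal throughput, $L'$ dominates $L$ for the linear class, or for the concave class, if and only if (P) and (H) hold. It dominates $L$ for the convex class, or for all penalties, if and only if (C), (P) and (M) hold.
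\end{theorem}
\begin{proof}
\emph{Necessity.} Taking $\nu=1$ in the definition, \eqref{eq:nec} gives (H) for every class, and (M) for the last two classes. For these two classes, Lemma~\ref{L:sep} gives (C). It remains to derive (P) from the linear penalty.

Suppose $\kappa'=\lambda'\mu'<\kappa$. Choose $k$ so that
\[
\gamma=\sum_{j=1}^k\bar\kappa'^j-\sum_{j\ge1}\bar\kappa^j>0,
\]
and take $n\ge k^2$. Consider any policy on $L'$ with throughput at most $\nu_n=1/(n+1/\kappa)$. By \eqref{eq:t1}, $\Phi(n)\ge\nu_n/\kappa$. Then \eqref{eq:t3} gives $\Phi(n+j)\ge\bar\kappa'^j\nu_n/\kappa-j\sigma$. Use this bound for $1\le j\le k$, and \eqref{eq:t1} for $1\le x\le n$. Comparing with \eqref{eq:wait}, the average AoI exceeds that of the waiting policy on $L$ by at least
\[
\gamma\nu_n/\kappa+\big(n-k(k+1)/2\big)\sigma\ge\gamma\nu_n/\kappa>0 .
\]
So $L'$ does not dominate $L$.

\emph{Sufficiency for all penalties.} If $\lambda'\le\lambda$, then (P) and (M) give \eqref{eq:emul}, and $L'$ emulates $L$. If $\lambda'>\lambda$, then $(\lambda,\mu')$ emulates $L$ by (C), and we apply \eqref{eq:mono}.

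\emph{Sufficiency for concave penalties.} Let $W,D,\Gamma$ belong to $L$, with concave $f$. Under a fixed rule for responding to arrivals and feedback, the initial AoI $x$ enters the cost only through the terms $f(x+i)$ before the first delivery. Thus $W$ is an infimum of concave functions and is concave. It follows that $\Gamma_j$ is nonincreasing in $j$. (For $f(x)=x$, this corresponds to the monotone thresholds of \cite{Sun}.)

For an arbitrary link $L'$, put $s'=\alpha\bl'\bmu'$ and define
\begin{equation}
D'(x,y)=\mu'\sum_{j\ge0}s'^j[\Gamma_j]_+ .\label{eq:Dp}
\end{equation}
Since $\alpha\bl'\mu'+s'\le1$, we have $\alpha\bl'D'_1\le[\Gamma_0]_+$. Therefore $(W,D')$ satisfies \eqref{eq:B1} for $L'$: if $\Gamma_0>0$ the second branch attains the maximum, and otherwise both sides vanish.

For given $\Gamma$, the right side of \eqref{eq:B1} is Lipschitz in $D_1$ with constant $\alpha\bl<1$. So \eqref{eq:B1} has only one subexponential solution, and \eqref{eq:Dp} with $L'=L$ equals $D$. Hence
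\begin{equation}
\lambda D(x,y)=\sum_{j\ge0}\lambda\mu(\bl\bmu)^j\,\alpha^j[\Gamma_j]_+ ,\label{eq:sym}
\end{equation}
and $\lambda'D'$ has the same form with primed weights.

The weights $\lambda\mu(\bl\bmu)^j$ have first term $\lambda\mu$ and sum $1/(1/\lambda+1/\mu-1)$. Under (P) and (H), Lemma~\ref{L:geo}(b) gives $\lambda'D'\ge\lambda D$. So $(W,D')$ satisfies \eqref{eq:B2} for $L'$ with ``$\ge$''. By Lemma~\ref{L:bell}, the discounted value of $L'$ is at most $W$. Lemma~\ref{L:lag} completes the proof.
\end{proof}

Conditions (P) and (H) are symmetric in the two parameters of a link, while (C) is not. Combining Theorems~\ref{Th:emul} and~\ref{Th:thr} with Lemma~\ref{L:sep} gives the exact extent of the symmetry in \cite{JiXu}.

\begin{corollary}
Let $\lambda>\mu$. For every penalty $f$ and every $\nu>0$,
\[
A_f(\mu,\lambda;\nu/\lambda)\le A_f(\lambda,\mu;\nu/\mu).
\]
Equality holds for every concave $f$, including the average AoI. For the age violation probability, the ratio of the left side to the right side can be made arbitrarily small by the choice of the age limit and $\nu$.
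\end{corollary}

\section{Numerical Examples}
Table~\ref{T:ex} applies Theorems~\ref{Th:cost} and~\ref{Th:thr} to the reference link $L=(0.8,0.2)$, which has $\lambda\mu=0.16$ and $1/\lambda+1/\mu=6.25$. No simulation is involved.

\begin{table}[htbp]
\centering
\caption{Classes for which $L'$ dominates $L=(0.8,0.2)$}
\label{T:ex}
\begin{tabular}{l|c|c}
$L'$&Equal cost&Equal throughput\\\hline
$(0.4,0.4)$&all&all\\
$(0.2,0.8)$&all&all\\
$(1/3,1/3)$&linear, convex&none\\
$(0.195,1)$&linear, concave&linear, concave\\
$(1,0.195)$&none&linear, concave
\end{tabular}
\end{table}

By Theorem~\ref{Th:emul}, the first two links can reproduce the AoI process of any policy on $L$, using one half and one quarter of its transmissions, respectively. The third and fourth rows show that the concave and convex orders are incomparable at equal cost. The last two links are exchanges of each other. They have the same optimal average AoI at every throughput, but only the one with the better channel dominates $L$ at equal cost.

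\section{Conclusion}
We have compared the optimal tradeoffs between age penalty and transmission cost of erasure links with Bernoulli arrivals, a unit buffer and instantaneous feedback. For four classes of penalties and two ways of matching resources, dominance reduces to at most three elementary inequalities. A better channel can make up for a slower source, up to exact emulation. At equal throughput, a faster source can make up for a worse channel for concave penalties, but not for all age violation probabilities.

Our budget is a long-term average, and the emulating policy need not transmit in the same slots as the original one. The results therefore do not cover several links that compete for each slot. It remains open whether the same orders hold there, or when feedback is delayed.

\end{document}
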